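# A short proof of existence and approximation for a system of generalized mixed variational inequalities under a contraction condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the system of generalized mixed variational inequalities of Thakur, Khan and Kang, whose data are Lipschitz mappings on a Hilbert space, some relaxed cocoercive and some strongly monotone. Under a weighted contraction condition on their constants, one telescoping inequality proves both that a solution exists and that the parallel resolvent algorithm converges to it, for any two relaxation sequences in $[0,1]$ with divergent sums. This gives their theorem on the relaxed algorithm in full, and their existence theorem under a weaker hypothesis than the one its proof uses. With the hypothesis printed in its statement, that existence theorem is false, as we show by an example on the real line.

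**MSC:** 47J20; 47H10; 65K15

**Keywords:** system of generalized mixed variational inequalities; resolvent operator; relaxed cocoercive mapping; parallel iterative algorithm; residual

## 1 Introduction and preliminaries

Variational inequalities go back to Stampacchia [1]. In their mixed form, a convex function replaces the constraint set, and its resolvent replaces the metric projection in iterative methods. Throughout, $H\neq\{0\}$ is a real Hilbert space and $\varphi:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

Given $T_i:H\times H\to H$, $g_i:H\to H$ and $\rho_i>0$ for $i=1,2$, Thakur, Khan and Kang [2] studied the problem of finding $x^*,y^*\in H$ such that, for all $x\in H$,

$$
\begin{cases}
\langle \rho_1T_1(y^*,x^*)+g_1(x^*)-g_1(y^*),\,x-g_1(x^*)\rangle+\varphi(x)\ge\varphi(g_1(x^*)),\\
\langle \rho_2T_2(x^*,y^*)+g_2(y^*)-g_2(x^*),\,x-g_2(y^*)\rangle+\varphi(x)\ge\varphi(g_2(y^*)).
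\end{cases}\tag{1.1}
$$

The choice $T_1=T_2$, $g_1=g_2=I$ gives the system of He and Gu [3]. When, in addition, $\varphi$ is the indicator function of a closed convex set, one obtains the system of Chang *et al.* [4]. Yang *et al.* [5] treated indicator functions with $g_1=g_2$ by a parallel projection method.

The main result of [2] is its Theorem 2.2, on existence and on convergence of a parallel algorithm. Theorem 3.3 there is the counterpart for a relaxed algorithm, and Theorem 4.2 adds fixed point constraints. Each has its own chain of estimates.

The existence part of such results can be shortened by the contraction principle. Saeidi [6] did this for a single relaxed cocoercive inequality, and Benhadid and Brahimi [7] apply a fixed point theorem to related systems. On product spaces, the passage to a contraction by means of a weighted norm is classical; see [8, Section 2]. This route still needs a second argument for the relaxed algorithm. One compares the iterates with the solution already found, using a recursion lemma such as Weng's [9] or the maximum norm methods of asynchronous iteration [10].

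We remove that second argument by following the residual, measured in a weighted sum norm. Each step lowers the residual by at least a fixed multiple of the length of the step, whatever the relaxation parameters are. Existence and convergence then follow together, without a fixed point theorem or a recursion lemma.

The device has clear ancestors. Telescoping a residual is the idea behind Caristi's theorem [11], and Clarke [12] used metric segments between a point and its image. For linear systems, weighted $\ell^1$ norms of the residual are used to analyse coordinate relaxation in [13, 14]. Our contribution is the resulting single proof for (1.1), together with the correction of the hypotheses in [2].

A correction is needed because Theorem 2.2 of [2] is false as printed (Example 2.7). We prove it under the inequality on which its proof rests, and more generally under the weaker condition (2.2) below. Several statements in [2] also print $\rho_1$ where the proofs use $\rho_i$. We read $\rho_i$ throughout. Our counterexamples to those statements have $\rho_1=\rho_2$, so they apply to either reading.

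**Assumption 1.1** For $i=1,2$ there are constants $\omega_i,t_i,\mu_i,\zeta_i,\eta_i>0$ and $\gamma_i\ge0$ such that, for all $u,v,v'\in H$:

1. $T_i(\cdot,u)$ is $\mu_i$-Lipschitz and *relaxed $(\omega_i,t_i)$-cocoercive*, that is,
$$\langle T_i(v,u)-T_i(v',u),v-v'\rangle\ge-\omega_i\|T_i(v,u)-T_i(v',u)\|^2+t_i\|v-v'\|^2;$$
2. $T_i(v,\cdot)$ is $\gamma_i$-Lipschitz;
3. $g_i$ is $\eta_i$-Lipschitz and *$\zeta_i$-strongly monotone*, that is,
$$\langle g_i(v)-g_i(v'),v-v'\rangle\ge\zeta_i\|v-v'\|^2.$$

These are the assumptions on the mappings in [2]. We put

$$
\psi_i=\sqrt{1-2\zeta_i+\eta_i^2},\qquad
\theta_i=\sqrt{1-2\rho_i(t_i-\omega_i\mu_i^2)+\rho_i^2\mu_i^2},
$$

$$
a_i=\psi_i+\rho_i\gamma_i,\qquad b_i=\psi_i+\theta_i,\qquad \kappa=\psi_1+\psi_2 .
$$

The only result we quote is the standard description of the resolvent.

**Lemma 1.2** ([15]) *The resolvent $J=(I+\partial\varphi)^{-1}$ is a nonexpansive mapping defined on all of $H$. Moreover, $w=J(z)$ if and only if $\langle w-z,x-w\rangle+\varphi(x)\ge\varphi(w)$ for all $x\in H$.*

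Define

$$
F_i(u,v)=u-g_i(u)+J\bigl(g_i(v)-\rho_iT_i(v,u)\bigr),\qquad
\Phi(x,y)=\bigl(F_1(x,y),F_2(y,x)\bigr).
$$

The next lemma condenses the reformulation and the estimates of [2].

**Lemma 1.3** *The solutions of* (1.1) *are the fixed points of $\Phi$. Under Assumption* 1.1,

$$
\|F_i(u,v)-F_i(u',v')\|\le a_i\|u-u'\|+b_i\|v-v'\|.\tag{1.2}
$$

*Proof* The equation $F_i(u,v)=u$ says that $g_i(u)=J(g_i(v)-\rho_iT_i(v,u))$, so the first claim is Lemma 1.2.

If $A$ is $L$-Lipschitz and $\langle Av-Av',v-v'\rangle\ge m\|v-v'\|^2$, expanding the square gives

$$\|(I-A)v-(I-A)v'\|^2\le(1-2m+L^2)\|v-v'\|^2.$$

For $A=g_i$ the factor is $\psi_i^2$. For $A=\rho_iT_i(\cdot,u)$ we may take $L=\rho_i\mu_i$ and $m=\rho_i(t_i-\omega_i\mu_i^2)$, and the factor is $\theta_i^2$. Now write

$$F_i(u,v)=(I-g_i)u+J\bigl([v-\rho_iT_i(v,u)]-(I-g_i)v\bigr).$$

Since $J$ is nonexpansive, this is $(\psi_i+\rho_i\gamma_i)$-Lipschitz in $u$ and $(\theta_i+\psi_i)$-Lipschitz in $v$. □

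## 2 Existence and convergence

We treat Algorithms 2.1 and 3.1 of [2] together. The first is the case $\alpha_n=\beta_n=1$ of the second, and we call it *unrelaxed*.

**Algorithm 2.1** Choose $x_0,y_0\in H$ and $\alpha_n,\beta_n\in[0,1]$, and set

$$
\begin{cases}
x_{n+1}=(1-\alpha_n)x_n+\alpha_nF_1(x_n,y_n),\\
y_{n+1}=(1-\beta_n)y_n+\beta_nF_2(y_n,x_n).
\end{cases}\tag{2.1}
$$

**Theorem 2.2** *Let Assumption* 1.1 *hold, and suppose that there are $p,q>0$ with*

$$
pa_1+qb_2<p,\qquad qa_2+pb_1<q.\tag{2.2}
$$

*Then* (1.1) *has exactly one solution $(x^*,y^*)$. Whenever $\sum\alpha_n=\sum\beta_n=\infty$, the sequences of Algorithm* 2.1 *converge strongly to $x^*$ and $y^*$.*

*Proof* Give $H\times H$ the complete norm $|(x,y)|=p\|x\|+q\|y\|$. By (1.2) and (2.2),

$$|\Phi z-\Phi z'|\le k|z-z'|,\qquad k=\max\{a_1+qb_2/p,\ a_2+pb_1/q\}<1.$$

In particular, $\Phi$ has at most one fixed point.

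Run Algorithm 2.1 with any parameters whose sums diverge, and put $z_n=(x_n,y_n)$ and $r_n=|\Phi z_n-z_n|$. Each coordinate of $z_{n+1}$ lies on the segment between the corresponding coordinates of $z_n$ and $\Phi z_n$. As the norm is a sum over the coordinates,

$$|\Phi z_n-z_{n+1}|=r_n-|z_{n+1}-z_n|.$$

Therefore

$$
r_{n+1}\le|\Phi z_{n+1}-\Phi z_n|+|\Phi z_n-z_{n+1}|\le r_n-(1-k)|z_{n+1}-z_n|.\tag{2.3}
$$

Summing gives $\sum|z_{n+1}-z_n|\le r_0/(1-k)$. So $z_n$ converges to some $z^*=(x^*,y^*)$, and

$$\sum\alpha_n\|F_1(x_n,y_n)-x_n\|=\sum\|x_{n+1}-x_n\|<\infty .$$

The norms on the left tend to $\|F_1(x^*,y^*)-x^*\|$, which must be zero because $\sum\alpha_n=\infty$. In the same way $F_2(y^*,x^*)=y^*$. Thus $\Phi z^*=z^*$, and $z^*$ solves (1.1). □

**Remark 2.3** Summing (2.3) from $n$ onward gives the error bound $|z_n-z^*|\le r_n/(1-k)$. Also, (2.2) asks that $a_1,a_2<1$ and $b_2/(1-a_1)<p/q<(1-a_2)/b_1$, where the upper bound is $+\infty$ if $b_1=0$. Hence suitable weights exist exactly when

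$$
a_1<1,\qquad a_2<1,\qquad b_1b_2<(1-a_1)(1-a_2).\tag{2.4}
$$

We now compare this with Theorem 2.2 of [2]. The proof given there rests on the inequality

$$
\Theta:=\max\{\kappa+\theta_2+\rho_1\gamma_1,\ \kappa+\theta_1+\rho_2\gamma_2\}<1.\tag{2.5}
$$

The statement assumes instead that $\kappa<1$ and, for $i=1,2$,

$$
\Bigl|\rho_i-\frac{B_i}{A_i}\Bigr|<\frac{\sqrt{B_i^2-A_iC}}{A_i},\qquad |B_i|>\sqrt{A_iC},
$$

where $A_i=\mu_i^2-\gamma_i^2$, $B_i=t_i-\omega_i\mu_i^2-\gamma_i(1-\kappa)$ and $C=\kappa(2-\kappa)$. These two inequalities say that $A_i>0$ and $A_i\rho_i^2-2B_i\rho_i+C<0$. The quadratic equals $\theta_i^2-(1-\kappa-\rho_i\gamma_i)^2$, so the printed hypothesis is equivalent to

$$
\kappa<1,\qquad \mu_i>\gamma_i,\qquad \theta_i<|1-\kappa-\rho_i\gamma_i|\quad(i=1,2).\tag{2.6}
$$

This pairs the indices differently from (2.5), and it does not control the sign of $1-\kappa-\rho_i\gamma_i$.

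**Corollary 2.4** *Let Assumption* 1.1 *hold. In each of the following cases,* (1.1) *has a unique solution and the unrelaxed algorithm converges strongly to it:*

(a) *$\Theta<1$;*

(b) *each $T_i$ depends only on its first argument, and* (2.6) *holds with $\gamma_1=\gamma_2=0$;*

(c) *$\kappa+\theta_i+\rho_i\gamma_i<1$ for $i=1,2$, and $(\psi_1-\psi_2)(\theta_1-\theta_2)\ge0$.*

*Proof* Case (a) is (2.2) with $p=q=1$, and (b) implies (a). In case (c), we have $1-a_1>\psi_2+\theta_1$ and $1-a_2>\psi_1+\theta_2$. Then (2.4) follows from

$$(\psi_2+\theta_1)(\psi_1+\theta_2)=b_1b_2+(\psi_1-\psi_2)(\theta_1-\theta_2).\qquad\square$$

Case (a) is Theorem 2.2 of [2] with the hypothesis that its proof uses, and case (b) is Theorem 2.4 of [2]. Case (c) keeps the printed pairing of the indices. Its last condition holds, for example, when $\psi_1=\psi_2$.

No weaker condition than (2.4) on the numbers $\psi_i,\theta_i,\rho_i,\gamma_i$ suffices, in the following sense.

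**Proposition 2.5** *Let $\psi_i\in[0,1)$, $\theta_i,\gamma_i\ge0$ and $\rho_i>0$ violate* (2.4). *Then there is a system on $H=\mathbb R$, satisfying Assumption* 1.1 *with these values, which has no solution or for which the unrelaxed algorithm diverges from some initial point.*

*Proof* Take $\varphi=0$ and

$$
g_i(u)=(1-\psi_i)u,\qquad T_i(v,u)=\mu_iv-\gamma_iu+c_i,\qquad \mu_i=(1+\theta_i)/\rho_i,\tag{2.7}
$$

with $c_i\in\mathbb R$. The constants $\zeta_i=\eta_i=1-\psi_i$, $\omega_i=1$ and $t_i=\mu_i+\mu_i^2$ satisfy Assumption 1.1 and give the prescribed $\psi_i$ and $\theta_i$.

Here $F_i(u,v)=a_iu-b_iv-\rho_ic_i$. The linear part $M$ of $\Phi$ has characteristic polynomial $(\lambda-a_1)(\lambda-a_2)-b_1b_2$. Since (2.4) fails, this polynomial is nonpositive at $\max\{1,a_1,a_2\}$, so $M$ has a real eigenvalue $\lambda\ge1$. If $\lambda>1$, take $c_1=c_2=0$ and start at an eigenvector. If $\lambda=1$, then $I-M$ is not onto, so $\Phi$ has no fixed point for suitable $c_1,c_2$. □

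**Remark 2.6** The restriction $\psi_i<1$ follows from the assumption $\kappa<1$ in [2, Theorem 2.2], so Proposition 2.5 covers the whole range of that theorem.

**Example 2.7** In (2.7), take $\rho_1=\rho_2=1$ and

$$
g_1(u)=\tfrac12u,\quad g_2(u)=u,\quad T_1(v,u)=v-\tfrac13u+1,\quad T_2(v,u)=\tfrac{13}{10}v-\tfrac1{10}u .
$$

Then $\kappa=\frac12$, $\mu_i>\gamma_i$, and

$$\theta_1=0<\tfrac16=1-\kappa-\gamma_1,\qquad \theta_2=\tfrac3{10}<\tfrac25=1-\kappa-\gamma_2 .$$

By (2.6), all the printed hypotheses of [2, Theorem 2.2] hold. But with $\varphi=0$, the system (1.1) becomes

$$x^*+3y^*=-6,\qquad x^*+3y^*=0,$$

which has no solution. In this example $\Theta=\frac{17}{15}$.

## 3 The relaxed algorithm

The hypotheses of [2, Theorem 3.3] already contain the weights that Theorem 2.2 needs: they are the first two relaxation parameters.

**Theorem 3.1** *Let Assumption* 1.1 *hold and let $\alpha_n,\beta_n\in[0,1]$. Suppose that the numbers*

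$$\Theta_{1n}=\alpha_n(1-a_1)-\beta_nb_2,\qquad \Theta_{2n}=\beta_n(1-a_2)-\alpha_nb_1$$

*are positive and that $\sum\Theta_{1n}=\sum\Theta_{2n}=\infty$. Then* (1.1) *has a unique solution, and Algorithm* 2.1 *converges strongly to it.*

*Proof* Since $\alpha_n\ge\Theta_{1n}$ and $\beta_n\ge\Theta_{2n}$, both parameter sequences are positive and have divergent sums. The inequalities $\Theta_{10}>0$ and $\Theta_{20}>0$ are (2.2) with $(p,q)=(\alpha_0,\beta_0)$. Apply Theorem 2.2. □

This contains Theorem 3.3 of [2] and, for $\gamma_i=0$, Corollary 3.6 of [2]. Those results assume in addition that $\Theta_{in}<1$ and that a solution exists.

**Remark 3.2** The proof in [2] passes through Lemma 3.2 of that paper. It asserts that $e_{n+1}\le\max\{1-s_n,1-s_n'\}e_n$ forces the errors $e_n\ge0$ to tend to zero whenever $s_n,s_n'\in(0,1)$ both have divergent sums. This is false. Let $(s_n,s_n')$ be $(\frac12,2^{-n-2})$ for even $n$ and $(2^{-n-2},\frac12)$ for odd $n$. Then $e_n=\prod_{j<n}(1-2^{-j-2})$ satisfies the recursion and has a positive limit. The proof above therefore also closes a gap.

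## 4 Approximation of a common element

Let $S_1,S_2:H\to H$ be $\vartheta$-Lipschitz. The last algorithm of [2] is the following.

**Algorithm 4.1** Choose $x_0,y_0\in H$ and $\alpha_n,\beta_n\in[0,1]$, and iterate (2.1) with $S_i\circ F_i$ in place of $F_i$.

**Theorem 4.2** *Let Assumption* 1.1 *hold, and let $(x^*,y^*)$ be a solution of* (1.1) *with $S_1x^*=x^*$ and $S_2y^*=y^*$. Suppose that the sequences*

$$
\alpha_n(1-\vartheta a_1)-\beta_n\vartheta b_2,\qquad \beta_n(1-\vartheta a_2)-\alpha_n\vartheta b_1\tag{4.1}
$$

*are positive and have divergent sums. Then Algorithm* 4.1 *converges strongly to $(x^*,y^*)$.*

*Proof* To obtain convergence to a unique fixed point, the proofs of Theorems 2.2 and 3.1 use no property of $F_i$ other than (1.2). The mapping $S_i\circ F_i$ satisfies (1.2) with constants $\vartheta a_i$ and $\vartheta b_i$. Hence Algorithm 4.1 converges to the unique fixed point of $(x,y)\mapsto(S_1F_1(x,y),S_2F_2(y,x))$. By Lemma 1.3 and the hypothesis, this fixed point is $(x^*,y^*)$. □

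**Remark 4.3** The quantities (4.1) are those in the proof of [2, Theorem 4.2], whose statement has $\vartheta(1-a_i)$ in place of $1-\vartheta a_i$. For $\vartheta\le1$, the printed quantities are no larger than (4.1), so the printed statement follows from Theorem 4.2.

For $\vartheta>1$ it can fail. In (2.7), take $\psi_i=\theta_i=c_i=0$, $\rho_i=1$ and $\gamma_i=\frac12$, so that $F_i(u,v)=u/2$ and the only solution is $(0,0)$. With $S_i=2I$ and $\alpha_n=\beta_n=\frac12$, both printed quantities equal $\frac12$. Yet Algorithm 4.1 never leaves its initial point.
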